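# How many moments make the probability of error universal?

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalization error of a learning algorithm is called *universal* if its distribution is the same for every data generation mechanism. The ideal Guaranteed Error Machine (GEM) has this property, whereas for a conformal predictor only the mean of the error is universal in general. We ask what lies in between: if the first $j$ moments of the error are universal, must its distribution be universal? For deterministic algorithms that ignore the order of their $N$ examples, we show that the answer is yes from a finite $j$ on, and we determine this threshold to first order. When the mean error is $k/(N+1)$, the threshold equals $N+1$ for $k=1$ and $k=N$, and it never exceeds $3.4035N$. It is asymptotic to $\gamma(\kappa)N$ when $k/N\to\kappa$, where $\gamma$ is an explicit function with maximum $\gamma(1/2)=3.40349\ldots$. If the algorithm may use the order of the examples, the threshold becomes asymptotic to $N\log_2N$. If it may randomize, no finite number of moments is enough. As a consequence, the compression condition behind GEM, which involves samples of all sizes, can be tested on sets of at most $2k+1$ points, and this number is optimal.

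**Keywords** Computational learning theory · Distribution-free generalization error · Tolerance regions · Conformal prediction · Sample compression

## 1 Introduction

### 1.1 Preliminaries and notations

Instances $x_1,\ldots,x_N\in\mathbb R^d$ are drawn independently from a probability $\mu$ and labeled by a function $y(\cdot)$ with values in $\{0,1\}$. Throughout, $\mu$ ranges over the probabilities that have a density. From these examples an algorithm builds a classifier $\hat y_N$ with values in $\{0,1,\textit{unknown}\}$. Its *error region* and its *probability of error* are

$$V(x_1,\ldots,x_N)=\{x:\hat y_N(x)=1-y(x)\},\qquad PE=\mu\big(V(x_1,\ldots,x_N)\big).$$

Only the error region matters in this paper. We therefore fix $y(\cdot)$ and call a *rule* any map $(x_1,\ldots,x_N)\mapsto V\subseteq\mathbb R^d$ whose indicator is jointly Borel. Every rule comes from an algorithm that is "ideal" in the sense of Campi (2010), that is, allowed to err on purpose. It also comes from an implementable algorithm if the empty label of conformal prediction is admitted.

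A rule is *symmetric* if it is invariant under permutations of $x_1,\ldots,x_N$. Rules are deterministic unless we call them *randomized*. In that case $V$ also depends on an independent seed with a fixed distribution.

We write $[n]=\{1,\ldots,n\}$. Logarithms are in base 2, and $H(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)$. "Almost every" refers to Lebesgue measure.

### 1.2 Degrees of universality

We say that the $i$-th moment of a rule is *universal* if $E[PE^i]$ does not depend on $\mu$. A rule is *$j$-universal* if its first $j$ moments are universal. It is *universal* if the distribution of $PE$ does not depend on $\mu$. Since $0\le PE\le1$, this is the same as being $j$-universal for every $j$.

Moments can be expressed by counting. For a symmetric rule and a set $S$ of $N+i$ points, let

$$c(S)=\#\{T\subseteq S:\ |T|=N,\ S\setminus T\subseteq V(T)\}.$$

Since $E[PE^i]$ is the probability that $i$ fresh instances are all misclassified, exchangeability gives

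$$E\big[c(\{x_1,\ldots,x_{N+i}\})\big]=\binom{N+i}{N}E[PE^i].\tag{1}$$

The $i$-th moment is universal exactly when $c$ is almost everywhere constant on sets of $N+i$ points (Lemma 1). In particular, a 1-universal symmetric rule has mean error $k/(N+1)$ for an integer $k$. The cases $k=0$ and $k=N+1$ are trivial, and we assume $1\le k\le N$.

Universality is thus an infinite list of conditions, the $i$-th of which concerns configurations of $N+i$ points.

### 1.3 The moment threshold

Campi (2010, Sect. 1.4) observes that the two ends of this list correspond to two families of methods. Conformal predictors descend from expectation tolerance limits and have a universal mean. GEM descends from tolerance limits and has a universal distribution, which Campi establishes by computing all the moments.

This raises a question about the levels in between. Do a universal mean and a universal variance already force a universal distribution? Or does each further moment impose a new restriction, without end?

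Neither is the case. Define $J(N,k)$ as the least $j\ge1$ such that every $j$-universal symmetric rule with mean error $k/(N+1)$ is universal. We prove that $J(N,k)$ is finite and grows linearly with $N$, and we find the constant. At a mean error of 5%, for example, about $2.10N$ universal moments force all the others, and no smaller multiple of $N$ does.

### 1.4 Bibliographical notes

Universal rules go back to the tolerance limits of Wilks (1941) and the statistically equivalent blocks of Tukey (1947), Fraser (1953) and Kemperman (1956). The sweep algorithm of Sect. 2 is a construction of this classical type. Robbins (1944) proved a converse for tolerance limits on the line, which under regularity conditions must be order statistics. Fraser and Guttman (1956) characterized distribution-free tolerance regions by an infinite sequence of conditions, one for each moment. Our results say where that sequence can be cut.

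Structural conditions that are sufficient for an exact Beta distribution were given by Campi and Garatti (2008) and Campi (2010), and more recently by Calafiore (2026). See Campi and Garatti (2023) for the wider theory of compression. These conditions involve samples of every size.

At the other end, rules with a guaranteed mean are known to be conformal (Vovk et al. 2005; see also Hoff 2023; Tibshirani et al. 2026). Split conformal predictors have a Beta-distributed error (Vovk 2012). For full conformal predictors, Bian and Barber (2023) show that the mean gives essentially no control beyond Markov's inequality. Lee et al. (2023) bound the second moment for hierarchical data. We know of no earlier result in which finitely many universal moments force the others, nor of an earlier deterministic symmetric rule that is 2-universal without being universal.

Several of our tools are borrowed.

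- Lemma 1 is the completeness of order statistics, in the manner of Halmos (1946).
- Binomial inversion is used to count bases by their number of violators in Gärtner and Welzl (2001). Nonnegativity of the inverted coefficients is also what defines Hilbert depth (Bruns et al. 2010).
- Making an arbitrary rule order-invariant by Ramsey's theorem is a device used by Moran et al. (1985).
- The lower bound for $k=1$ rests on a theorem of Biró et al. (2010).
- In Sect. 5.5 each block announces a codeword for the next block. This idea comes from block coding for coordination, as in Gossner et al. (2006).

## 2 The sweep algorithm and the main results

All our examples are modifications of one family of universal rules. Up to null sets, $\mathbb R^d$ with the standard Gaussian probability is isomorphic to an interval with the uniform probability. We may therefore construct rules on $[0,n)$, for any $n$. The intervals $[i-1,i)$, $i\in[n]$, are called *cells*, and a cell is *occupied* if it contains a training instance.

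**THE SWEEP ALGORITHM**

0. Set two counters, $q_1=k$ and $q_0=N+1-k$. A pointer travels from $0$ to $n$ and paints the points it passes with a current color, 0 or 1.
1. When the pointer enters a cell, the current color is set by a *strategy*. This is any function of the index of the cell, the set of earlier occupied cells, and the counters.
2. When the pointer meets a training instance, the counter of the current color is decreased by one and the current color is switched.
3. Once a counter is zero, points 1 and 2 are no longer executed, and all that remains is painted with the other color.
4. Return as $V$ the set painted with color 1.

The *default* strategy chooses color 1 if $q_1>1$ and color 0 otherwise. Every strategy produces a symmetric universal rule (Lemma 4). We shall repaint some unoccupied cells so that the changes cancel in the first $j-1$ moments and fail to cancel in the $j$-th.

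To state the results, let

$$\psi(g)=1+g+g\log g-(1+g)\log(1+g),\qquad g>0.$$

We have $\psi(1)=0$ and $\psi'(g)=\log\frac{2g}{1+g}$, so $\psi$ is convex and increases from $0$ to $\infty$ on $[1,\infty)$. For $\kappa\in[0,1]$ define $\gamma(\kappa)\ge1$ by

$$\psi(\gamma(\kappa))=H(\kappa),\tag{2}$$

and let $\gamma^*=\gamma(1/2)=3.40349\ldots$

**Theorem 1** *Let $1\le k\le N$.*

*(a) We have*

$$\max\{k,\,N+1-k\}+1\ \le\ J(N,k)\ \le\ \gamma^*N .$$

*If a symmetric rule with mean error $k/(N+1)$ is $J(N,k)$-universal, then $PE$ has the $Beta(k,N+1-k)$ distribution for every $\mu$.*

*(b) $J(N,1)=J(N,N)=N+1$.*

*(c) If $N\to\infty$ and $k/N\to\kappa\in[0,1]$, then $J(N,k)/N\to\gamma(\kappa)$.*

Symmetry and determinism both affect the answer.

**Theorem 2** *(a) Let $J_{\rm ord}(N)$ be the least $j$ such that every $j$-universal rule, symmetric or not, is universal. Then $J_{\rm ord}(N)$ is finite and $J_{\rm ord}(N)/(N\log N)\to1$.*

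*(b) For all $N$ and $j$, some randomized rule is $j$-universal and not $(j+1)$-universal. Moreover, let $\nu$ be any distribution on $[0,1]$ with the same first $j$ moments as $Beta(k,N+1-k)$. Then there is a sequence of $j$-universal randomized rules for which, under the standard Gaussian $\mu$, $PE$ converges in distribution to $\nu$.*

The proofs are in Sect. 5. Section 3 discusses consequences, and Sect. 4 gives an example and numerical values.

## 3 Interpretation and use of the results

(i) *A finite test.* By (1) and Lemma 1, Theorem 1 says that a symmetric rule has a $Beta(k,N+1-k)$ error for every $\mu$ if and only if

$$c(S)=\binom{k+i-1}{i}\quad\text{for almost every $S$ with }|S|=N+i,\ \ 1\le i\le J(N,k).$$

A failure of universality is therefore always visible on fewer than $4.41N$ points. No compression, stability or convexity is assumed.

The result applies to each $y(\cdot)$ separately, and the resulting distribution depends on $y(\cdot)$ only through $k$. It also holds with $\mathbb R^d$ replaced by the isomorphic space $\mathbb R^d\times\{0,1\}$, which covers stochastic labels.

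(ii) *A converse to the theorem behind GEM.* The analysis of GEM rests on two maps. A map $m$ selects $k$ points from a finite set, and a map $t$ turns $k$ points into a region. Theorem 2 of Campi (2010) derives a Beta distribution at every sample size from the following condition:

(C) $m$ is defined on all $k$-point sets and on almost all larger finite sets, and for $R\subseteq S$ in its domain, $m(S)=m(R)$ if and only if $S\subseteq t(m(R))$.

We can say which maps $t$ admit such an $m$. Call a $k$-point set $B$ a *basis* of $S$ if $B\subseteq S\subseteq t(B)$.

**Corollary 1** *Let $t$ be a symmetric rule on $k$ points such that $B\subseteq t(B)$ for all $B$. The following are equivalent:*

1. *some map $m$ satisfies* (C)*;*
2. *almost every set of $k+1,\ldots,2k+1$ points has exactly one basis;*
3. *$E[\mu(t(x_1,\ldots,x_k))^i]=1/\binom{k+i}{k}$ for $i=1,\ldots,k+1$ and all $\mu$.*

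*For no $k$ can $2k+1$ be replaced by $2k$.*

*Proof* For the rule $t$, $c(S)$ is the number of bases of $S$. Hence 2 and 3 are equivalent by (1) and Lemma 1.

Assume 1. Taking $R=S$ shows that $m(S)$ is a basis of $S$. Taking for $R$ any basis of $S$ shows that $R=m(S)$. This gives 2.

Assume 3. By Theorem 1(a,b), $\mu(t(x_1,\ldots,x_k))$ is $Beta(1,k)$ for every $\mu$. So almost every set of any size at least $k$ has exactly one basis. Define $m(S)$ to be the basis of $S$ whenever there is exactly one. Then (C) holds.

For the last statement, Theorem 1(b) provides a symmetric rule on $k$ points with mean $1/(k+1)$ that is $k$-universal and not universal. Adding $B$ to $t(B)$ does not change $c$. By Lemmas 1 and 3, $c=1$ almost everywhere on sets of at most $2k$ points, while 2 fails. □

(iii) *One distinguished example.* GEM treats $x_1$ differently from the other instances. This changes little. For a rule symmetric in $x_2,\ldots,x_N$, inequality (4) below applies with $D=N$. Since $\psi$ is convex and $\psi'(\gamma^*)>1/2$, universality of the moments of order at most $\gamma^*N+2\log N$ implies universality.

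(iv) *Scope of the lower bounds.* The theorems concern exact universality. The deterministic rules that attain the lower bounds are not meant as practical classifiers, and their moments differ from the Beta moments only slightly. Large deviations from the Beta distribution are obtained here only with randomization, in Theorem 2(b). For $1<k<N$ we determine $J(N,k)$ up to $o(N)$, and its exact value is left open.

## 4 An example and numerical values

Let $N=2$ and $k=1$, and number the five cells of $[0,5)$ modulo 5. Define $V(x_1,x_2)$ as follows.

- If the two instances share a cell, $V$ is the interval between them.
- Otherwise, $V$ contains the part of each occupied cell to the right of its instance. If the occupied cells are $i$ and $i+1$, it also contains the cells $i+2$ and $i+3$. It contains nothing else.

Every set of three or four cells contains exactly one pair $\{i,i+1\}$ such that its remaining cells lie in $\{i+2,i+3\}$. The set of all five cells contains no such pair. By Lemma 5, $c(S)=1$ unless $S$ meets all five cells, in which case $c(S)=0$. If $\mu_1,\ldots,\mu_5$ are the masses of the cells, (1) gives

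$$E[PE]=\frac13,\qquad E[PE^2]=\frac16,\qquad E[PE^3]=\frac1{10}-12\,\mu_1\mu_2\mu_3\mu_4\mu_5 .$$

The mean and the variance are those of $Beta(1,2)$ for every $\mu$, but the third moment depends on $\mu$. By Theorem 1(b), no symmetric rule with $N=2$ can postpone the dependence to the fourth moment.

Table 1 lists values of the limit in Theorem 1(c), computed from (2). Note that $\gamma(1-\kappa)=\gamma(\kappa)$.

**Table 1** Moments needed per training example

| mean error $\kappa$ | 0 | 1% | 5% | 10% | 25% | 50% |
|---|---|---|---|---|---|---|
| $\gamma(\kappa)$ | 1 | 1.53 | 2.10 | 2.48 | 3.10 | 3.40 |

## 5 Proofs of Theorems 1 and 2

A rule has *failure order* $j\ge2$ if it is $(j-1)$-universal and not $j$-universal. Thus $J(N,k)$ is the largest failure order of a symmetric rule with mean $k/(N+1)$, and similarly for $J_{\rm ord}(N)$. We first bound failure orders from above, and then construct rules that reach the bounds.

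### 5.1 Error profiles

Consider any rule, possibly randomized, and a set $S$ of $N+i$ points. For $e=0,\ldots,i$ let

$$h_e(S)=\frac1{N!}\sum_{(x_1,\ldots,x_N)}\mathbb P\Big\{\big|V(x_1,\ldots,x_N)\cap\big(S\setminus\{x_1,\ldots,x_N\}\big)\big|=e\Big\}.$$

The sum runs over ordered tuples of distinct points of $S$, and $\mathbb P$ refers to the seed. Then $\sum_eh_e(S)=\binom{N+i}N$. Put $c(S)=h_i(S)$. This extends the definition in Sect. 1.2, and (1) remains valid.

**Lemma 1** *The $i$-th moment is universal if and only if $c$ is almost everywhere constant on sets of $N+i$ points.*

*Proof* Sufficiency follows from (1). Conversely, let $n=N+i$. Subtracting a constant from $c$ gives a bounded symmetric function $f$ with $\int f\,d\mu^n=0$ for all $\mu$. Take bounded Borel sets $A_1,\ldots,A_n$ of positive measure, and a density proportional to $\sum_r\theta_r\mathbb I_{A_r}$ with all $\theta_r>0$. After removing the normalization, the integral is a polynomial in $\theta$ that vanishes identically. Its coefficient of $\theta_1\cdots\theta_n$ is $n!\int_{A_1\times\cdots\times A_n}f$. Hence $f=0$ almost everywhere. □

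**Lemma 2** *Suppose a rule has failure order $j$. There is a family $\Omega$ of $(N+j)$-point sets, of full measure, on which $c$ is not constant and such that for all $S,S'\in\Omega$,*

$$h_e(S)-h_e(S')=\big(c(S)-c(S')\big)(-1)^{j-e}\binom je,\qquad e=0,\ldots,j.\tag{3}$$

*Proof* Let $\Omega$ consist of the sets $S$ such that, for every $i<j$, $c$ takes its almost sure value on all $(N+i)$-point subsets of $S$. By Lemma 1, $\Omega$ has full measure and $c$ is not constant on $\Omega$. Double counting gives

$$\sum_e\binom ei h_e(S)=\sum_{R\subseteq S,\ |R|=N+i}c(R).$$

Therefore, for $S,S'\in\Omega$,

$$\sum_e\big(h_e(S)-h_e(S')\big)(1+\theta)^e=\big(c(S)-c(S')\big)\theta^j .$$

Expanding $\theta^j=((1+\theta)-1)^j$ gives (3). □

**Lemma 3** *Let a symmetric rule be 1-universal with mean $k/(N+1)$, and let $j\ge1$. Every family of $(N+j)$-point sets of full measure contains a set $S^*$ with*

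$$h_e(S^*)=\binom{e+k-1}{e}\binom{j-e+N-k}{j-e},\qquad e=0,\ldots,j.$$

*Proof* Draw an infinite sequence of independent Gaussian points. Almost surely they are distinct, all their $(N+j)$-point subsets belong to the family, and $c=k$ on all their $(N+1)$-point subsets. Fix such a sequence.

To indices $i_0<\cdots<i_N$ assign the set $K\subseteq\{0,\ldots,N\}$ of positions $p$ such that $x_{i_p}$ lies in the error region of the other $N$ points. Then $|K|=k$. Ramsey's theorem states that any coloring of the $(N+1)$-subsets of an infinite set with finitely many colors is constant on the $(N+1)$-subsets of some infinite subset. So there are $N+j$ indices on which $K$ is constant. Let $S^*$ be the corresponding set, ordered by index.

An $N$-point subset $T$ of $S^*$ splits the other $j$ points into $N+1$ gaps, numbered $0,\ldots,N$. A point in gap $p$ belongs to $V(T)$ if and only if $p\in K$. Hence $h_e(S^*)$ is the number of ways to choose $k$ gap sizes with sum $e$ and $N+1-k$ gap sizes with sum $j-e$. □

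If the $j$-th moment is universal too, Lemmas 1 and 3 show that $c=\binom{j+k-1}j$ almost everywhere. By (1),

$$E[PE^j]=\frac{k(k+1)\cdots(k+j-1)}{(N+1)(N+2)\cdots(N+j)} .$$

This is the $j$-th moment of $Beta(k,N+1-k)$, which identifies the distribution in Theorem 1(a).

### 5.2 Upper bounds

Suppose a rule has failure order $j$, and let $n=N+j$. Suppose also that all values of $c$ are multiples of $1/D$. We can take $D=1$ for symmetric rules, $D=N$ for rules symmetric in $x_2,\ldots,x_N$, and $D=N!$ for arbitrary deterministic rules.

Choose $S,S'\in\Omega$ with $c(S)>c(S')$ and sum (3) over $e\equiv j\pmod 2$. This gives

$$2^{j-1}\le D\binom nN .$$

In the binomial distribution with parameters $n$ and $N/n$, each of the values $N\pm1$ has at least half the probability of the value $N$. The latter therefore has probability at most $1/2$, that is, $2\binom nN\le n^n/(N^Nj^j)$. Taking logarithms,

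$$\psi(j/N)\le1+\frac{\log D}{N}.\tag{4}$$

With $D=1$ we obtain $j\le\gamma^*N$, the upper bound in Theorem 1(a). With $D=N!$ we obtain $\psi(j/N)\le1+\log N$. Since $\psi(g)/g\to1$ as $g\to\infty$, this gives $j\le(1+o(1))N\log N$, the upper bound in Theorem 2(a).

We now take $k$ into account. Let the rule be symmetric with mean $k/(N+1)$. We may assume $j\ge N+1$, since otherwise the upper bounds in Theorem 1(b,c) hold trivially.

In (3), take $S'=S^*$ from Lemma 3 and any $S\in\Omega$ with $c(S)\ne c(S^*)$. The difference $c(S)-c(S^*)$ is a nonzero integer, and $h_e(S)\ge0$. Hence $h_e(S^*)\ge\binom je$ for all $e$ of one parity. A direct computation gives

$$\frac{h_e(S^*)}{\binom je}=\frac{\Gamma}{\binom{n-1}{e+k-1}},\qquad \Gamma:=\frac{(n-1)!}{(k-1)!\,(N-k)!\,j!}.$$

Let $\rho=\lfloor(n+1)/2\rfloor$, so that $N+1\le\rho\le j$. Both $\rho-1$ and $\rho$ have the form $e+k-1$ with $0\le e\le j$, and one of these two values of $e$ has the required parity. Moreover, $\binom{n-1}{\rho-1}$ is a largest binomial coefficient of order $n-1$, and $\binom{n-1}{\rho}$ is at least half of it. Therefore

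$$\Gamma\ \ge\ \binom{n-1}{\rho}\ \ge\ \frac{2^{n-1}}{2n}.\tag{5}$$

If $k=1$ or $k=N$, then $\Gamma=\binom{n-1}j$. For $j\ge N+2$ we would have $(n-1)/2\le\rho<j$, contradicting (5). This proves the upper bound in Theorem 1(b).

For general $k$ and $N\ge2$, apply to $\Gamma$ the inequality $\frac{(a+b+\ell)!}{a!\,b!\,\ell!}\le\frac{(a+b+\ell)^{a+b+\ell}}{a^ab^b\ell^\ell}$. Then (5) yields

$$\psi\Big(\frac j{N-1}\Big)\le H\Big(\frac{k-1}{N-1}\Big)+\frac{\log(2n)}{N-1}.$$

We already know that $n\le(1+\gamma^*)N$, so the last term tends to zero. Hence $\limsup J(N,k)/N\le\gamma(\kappa)$ in Theorem 1(c).

### 5.3 Repainting a sweep rule

**Lemma 4** *For every sweep rule and every set $S$ of $N+i$ points, $c(S)=\binom{k+i-1}i$.*

*Proof* Go through $S$ from left to right, deciding for each point whether it belongs to the training set $T$. The color with which the pointer reaches a point depends only on the earlier decisions.

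Suppose the counters are $q_1=\alpha\ge1$ and $q_0=\beta\ge1$. Then $\alpha+\beta-1$ training points remain to be placed. Suppose that $f$ other points remain as well. We claim that exactly $\binom{\alpha+f-1}f$ completions give color 1 to all these $f$ points. This is clear for $f=0$. For $f\ge1$ we use induction on $\alpha+\beta+f$.

If the next point is reached with color 1, leaving it out of $T$ gives $\binom{\alpha+f-2}{f-1}$ completions. Putting it in $T$ gives $\binom{\alpha+f-2}{f}$ completions. This is also correct for $\alpha=1$, when the rest is painted 0. The two numbers add up to $\binom{\alpha+f-1}f$.

If the next point is reached with color 0, it must be put in $T$. For $\beta\ge2$ the induction hypothesis applies. For $\beta=1$ the rest is painted 1, and the last $\alpha-1$ training points can be placed freely among $\alpha-1+f$ points.

This proves the claim. The lemma is the case $\alpha=k$, $f=i$. □

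A *word* is an element $w$ of $\{0,1,*\}^n$ with exactly $N$ stars. With indeterminates $X_1,\ldots,X_n$ and the notation $X^A=\prod_{i\in A}X_i$, let

$$P_w=\prod_{i:\,w_i=*}X_i\prod_{i:\,w_i=1}(1+X_i).$$

We say that $w$ *covers* $A\subseteq[n]$ if $A$ contains all the stars and none of the zeros of $w$. Thus $P_w$ is the sum of $X^A$ over the sets $A$ covered by $w$.

Fix a strategy and a set $B$ of $N$ cells, and suppose each cell of $B$ holds one training instance. The counters and the colors at the entrance of all cells then depend only on $B$. We call $B$ *clean* if both counters stay positive until the $N$-th instance is met. In that case every occupied cell changes color exactly at its instance. Let $w(B)$ be the word with stars on $B$ and with the colors of the unoccupied cells elsewhere.

Under the default strategy, such instances are charged to color 1 until $q_1=1$, and to color 0 afterwards. So every $B$ is clean for the default strategy. More generally, $B$ is clean if the strategy switches permanently to the default one while both counters are positive.

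**Lemma 5** *Let $\mathcal B$ be a family of clean sets, and for each $B\in\mathcal B$ let $w'(B)$ be a word with stars on $B$. Modify the sweep rule by repainting the unoccupied cells according to $w'(B)$ whenever the set of occupied cells is some $B\in\mathcal B$. Let*

$$\Delta=\sum_{B\in\mathcal B}\big(P_{w'(B)}-P_{w(B)}\big).$$

*If $|S|=N+i$ and $A$ is the set of cells met by $S$, then for the modified rule*

$$c(S)=\binom{k+i-1}i+\big(\text{coefficient of }X^A\text{ in }\Delta\big).$$

*Proof* Only the sets $T$ that have one point in each cell of some $B\in\mathcal B$ with $B\subseteq A$ are affected. Fix such a $B$.

In each cell of $B$, $V(T)$ consists of the points on one side of the training instance, and the side depends only on $B$. So $S\setminus T\subseteq V(T)$ forces that instance to be the extreme point of $S$ in the cell, on the opposite side. This singles out exactly one $T$.

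That $T$ is counted in $c(S)$ if and only if all cells of $A\setminus B$ have color 1, that is, if and only if the word in use covers $A$. Summing over $B$ and using Lemma 4 completes the proof. □

Lemmas 1 and 5 have the following consequence.

(F) *If $n=N+j$ with $j\ge2$, and $\Delta=\pm X^{[n]}$, then the modified rule is symmetric, has mean error $k/(N+1)$, and has failure order $j$.*

Indeed, a set of fewer than $n$ points cannot meet all the cells. Among sets of $n$ points, those that meet all the cells and those that do not both have positive measure.

### 5.4 The lower bound in Theorem 1(a,b)

A *table* assigns to each $N$-subset $B$ of $[n]$ a word with stars on $B$. Its polynomial is the sum of the $P_w$ over its words. Applying Lemma 4 to sets with at most one point per cell shows that the table of the default strategy has polynomial

$$Q_{N,k}=\sum_{i\ge0}\binom{k+i-1}i\sum_{|A|=N+i}X^A .$$

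Call a table *defective* for $(N,k)$ if its polynomial is $Q_{N,k}-X^{[n]}$. By (F), a defective table with $n-N\ge2$ implies $J(N,k)\ge n-N$.

We first construct one for $k=1$ and $n=2N+1$. Biró et al. (2010) proved that the nonempty subsets of $[n]$ can be partitioned into intervals $[C,C']=\{A:C\subseteq A\subseteq C'\}$ with $|C'|\ge n/2$. Taking complements, the proper subsets of $[2N+1]$ can be partitioned into intervals $[C,C']$ with $|C|\le N$.

Let $B$ be an $N$-set and $[C,C']$ its interval. Put stars on $B$. Put ones on the elements of $C'\setminus B$ that are smaller than every element of $B\setminus C$, and zeros elsewhere. This word covers only sets in $[C,C']$. It covers $A\in[C,C']$ if and only if $B\setminus C$ consists of the $N-|C|$ largest elements of $A\setminus C$. So every proper subset with at least $N$ elements is covered exactly once, and $[n]$ is not covered. The table is defective for $(N,1)$.

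Next we increase $k$. Pascal's identity gives

$$Q_{N+1,k+1}(X_0,\ldots,X_n)=X_0\,Q_{N,k}(X_1,\ldots,X_n)+(1+X_0)\,Q_{N+1,k+1}(X_1,\ldots,X_n).$$

Prefix a star to each word of a defective table for $(N,k)$ on $n$ cells. Prefix a 1 to each word of the default table for $(N+1,k+1)$ on $n$ cells. By the identity, these words together form a defective table for $(N+1,k+1)$ on $n+1$ cells. The difference $n-N$ is unchanged.

Starting from $(N-k+1,1)$ and repeating this step $k-1$ times, we get $J(N,k)\ge N-k+2$. Replacing $V$ by its complement replaces $PE$ by $1-PE$ and preserves the failure order. Hence $J(N,k)=J(N,N+1-k)\ge k+1$. Parts (a) and (b) of Theorem 1 are proved.

### 5.5 The lower bound in Theorem 1(c)

For $\kappa\in\{0,1\}$ we have $\gamma(\kappa)=1$, and part (a) suffices. Let $0<\kappa<1$ and fix $g$ with $1<g<\gamma(\kappa)$.

To obtain $\Delta=X^{[n]}$ we shall change one letter in each of $2^{j-1}$ words. The difficulty is that these words must all be produced by one sweep rule. We therefore let the positions of the stars in each block of a word tell the strategy how to paint the next block.

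*A covering code.* For an integer $s$, let

$$a=\lfloor\kappa s\rfloor,\quad b=\lfloor(1-\kappa)s\rfloor,\quad \ell=\lceil gs\rceil,\quad L=a+b+\ell .$$

By Stirling's formula,

$$\log\frac{L!}{a!\,b!\,\ell!}-L=s\big(H(\kappa)-\psi(g)\big)+O(\log s).$$

Since $H(\kappa)>\psi(g)$, we can fix $s$, independently of $N$, so that $a,b\ge1$ and

$$\frac{L!}{a!\,b!\,\ell!}\ge2L\cdot2^L.\tag{6}$$

Let $M=\binom L\ell$, and list the $(a+b)$-subsets of $[L]$ as $A_1,\ldots,A_M$.

A *block word* is an element $v$ of $\{0,1,*\}^L$ with $a+b$ stars. A vector $z\in\{0,1\}^L$ *fits* $v$ if it agrees with $v$ off the stars and has $a$ ones and $b$ zeros on the stars. A uniformly random $z$ fits a given $v$ with probability $\binom{a+b}a2^{-L}$, which is at least $2L/M$ by (6). If $M$ such vectors are drawn independently, the probability that some block word is fitted by none of them is at most $3^L\exp(-2L)<1$. So we can fix $z_1,\ldots,z_M$ such that every block word is fitted by at least one of them.

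*The strategy.* For large $N$ let

$$r=\min\Big\{\Big\lfloor\frac{k-M-1}a\Big\rfloor,\Big\lfloor\frac{N-k-M}b\Big\rfloor\Big\}\ge1,\qquad j=r\ell+1,\qquad n=N+j .$$

From left to right, divide the $n$ cells into:

- a *head* of $2M$ cells, labeled by the pairs $(\tau,\epsilon)\in[M]\times\{0,1\}$;
- $r$ *blocks* of $L$ cells each;
- a *tail* of $N+1-2M-r(a+b)\ge2$ cells.

The head cell $(\tau,\epsilon)$ is entered with color $\epsilon$. If $(\tau,\epsilon)$ is the only unoccupied cell of the head, the cells of block 1 are entered with the colors $z_\tau$. If the occupied cells of block $p<r$ form the set $A_\tau$, the cells of block $p+1$ are entered with the colors $z_\tau$. In the tail, and in all other cases, the default strategy is used.

*The words.* Let $u=(u_1,\ldots,u_r)\in(\{0,1\}^\ell)^r$. We build a word $w_u$ from right to left. Set $\tau_{r+1}=1$, and for $p=r,r-1,\ldots,1$:

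- let $v_p$ be the block word with stars on $A_{\tau_{p+1}}$ and with the bits of $u_p$, in order, in the other positions;
- let $\tau_p$ be the least index such that $z_{\tau_p}$ fits $v_p$.

Let $\epsilon(u)\in\{0,1\}$ be the parity of the number of zeros in $u$. The word $w_u$ has the letter $\epsilon(u)$ in the head cell $(\tau_1,\epsilon(u))$, the block words $v_1,\ldots,v_r$ in the blocks, and stars everywhere else. It has $j$ letters that are not stars, and hence $N$ stars. Let $B_u$ be its set of stars.

Run the sweep with occupied cells $B_u$. The head charges at most $M$ instances to each color, and its unoccupied cell is painted $\epsilon(u)$. Block 1 is entered with $z_{\tau_1}$, which fits $v_1$. So its unoccupied cells are painted as in $v_1$, and it charges $a$ instances to color 1 and $b$ instances to color 0. Its occupied cells form $A_{\tau_2}$, so block 2 is entered with $z_{\tau_2}$, and so on.

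Before the tail, at most $M+ra\le k-1$ instances are charged to color 1, and at most $M+rb\le N-k$ to color 0. Both counters are therefore still positive. It follows that $B_u$ is clean and

$$w(B_u)=w_u .$$

Different $u$ give different words $w_u$. Since $w(B)$ is a function of $B$, the sets $B_u$ are distinct.

*The cancellation.* Apply Lemma 5 to the family of all the $B_u$, with $w'(B_u)$ obtained from $w_u$ by flipping its one letter in the head that is not a star. Since $(1+X_i)-1=X_i$,

$$\Delta=X^{\rm head}\,X^{\rm tail}\sum_u(-1)^{\epsilon(u)}\prod_{p=1}^rP_{v_p},$$

where $P_{v_p}$ is written in the indeterminates of block $p$.

Sum first over $u_1$, with $u_2,\ldots,u_r$ fixed. Neither the stars of $v_1$ nor the block words $v_2,\ldots,v_r$ depend on $u_1$. Each star of block 1 contributes a factor $X_i$. Each other position contributes $(1+X_i)-1=X_i$, the minus sign coming from $(-1)^{\epsilon(u)}$. So the sum over $u_1$ produces the product of all the indeterminates of block 1, whatever $u_2,\ldots,u_r$ are. We can then sum over $u_2$ in the same way, and so on. The result is $\Delta=X^{[n]}$.

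By (F), $J(N,k)\ge r\ell+1$. As $N\to\infty$,

$$\frac rN\to\min\Big\{\frac\kappa a,\frac{1-\kappa}b\Big\}\ge\frac1s ,$$

so that $\liminf J(N,k)/N\ge\ell/s\ge g$. Letting $g\uparrow\gamma(\kappa)$ completes the proof of Theorem 1. □

### 5.6 Proof of Theorem 2

(a) The upper bound was obtained in Sect. 5.2. For the lower bound let $N\ge2$, fix any $k$, and put $j=\lfloor\log N!\rfloor+1$ and $n=N+j$. Let $B_0$ be the set of the last $N$ cells.

For $u\in\{0,1\}^{j-1}$, let $\epsilon(u)$ again be the parity of the number of zeros in $u$. Consider the strategy that enters the first $j$ cells with the colors $(\epsilon(u),u)$ and is the default one afterwards. The set $B_0$ is clean for this strategy. Modify the rule by flipping the first letter of $w(B_0)$, and let $\Delta_u$ be the polynomial of Lemma 5. As above, $\sum_u\Delta_u=X^{[n]}$.

Assign these $2^{j-1}\le N!$ symmetric rules to distinct permutations of $[N]$, and assign the default sweep rule to the remaining permutations. Define a new rule that finds the permutation sorting $x_1,\ldots,x_N$ and applies the rule assigned to it. Its count $c$ is the average of the counts of the $N!$ assigned rules. By Lemma 5, for $|S|=N+i$,

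$$c(S)=\binom{k+i-1}i+\frac1{N!}\,\mathbb I(S\text{ meets all cells}).$$

Its failure order is therefore $j$, and $j/(N\log N)\to1$.

(b) Start from the default sweep rule on $n\ge N+j+1$ cells. Draw $U$ from $\nu$. Whenever the training instances occupy $N$ distinct cells, repaint the unoccupied cells independently, each with color 1 with probability $U$.

Apply Lemma 5 for each value of the seed and take expectations. If $S$ meets $N+i$ cells, where $i\ge0$, then $c(S)$ differs from its value for the sweep rule by

$$\binom{N+i}NE[U^i]-\binom{k+i-1}i .\tag{7}$$

If $S$ meets fewer than $N$ cells, there is no difference. By the assumption on $\nu$, (7) vanishes for $i\le j$. The rule is therefore $j$-universal.

Now let $\mu$ be uniform on $[0,n)$, which corresponds to the Gaussian probability on $\mathbb R^d$, and let $n\to\infty$. The instances occupy distinct cells with probability tending to one, and the occupied cells have mass at most $N/n$. By the law of large numbers, $PE-U\to0$ in probability.

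Finally, multiply the Beta density by $1+\eta\phi$, where $\phi$ is its orthogonal polynomial of degree $j+1$ and $\eta>0$ is small. This gives a distribution $\nu$ with the same first $j$ moments and a different $(j+1)$-th moment. For this $\nu$, (7) is nonzero at $i=j+1$. On sets of $N+j+1$ points, $c$ then depends on whether the points lie in distinct cells. By Lemma 1 the rule is not $(j+1)$-universal. □

## References

Bian, M., & Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, *17*, 2044–2066.

Biró, C., Howard, D. M., Keller, M. T., Trotter, W. T., & Young, S. J. (2010). Interval partitions and Stanley depth. *Journal of Combinatorial Theory, Series A*, *117*, 475–482.

Bruns, W., Krattenthaler, C., & Uliczka, J. (2010). Stanley decompositions and Hilbert depth in the Koszul complex. *Journal of Commutative Algebra*, *2*, 327–357.

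Calafiore, G. C. (2026). Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.

Campi, M. C. (2010). Classification with guaranteed probability of error. *Machine Learning*, *80*, 63–84.

Campi, M. C., & Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, *19*, 1211–1230.

Campi, M. C., & Garatti, S. (2023). Compression, generalization and learning. *Journal of Machine Learning Research*, *24*. arXiv:2301.12767.

Fraser, D. A. S. (1953). Nonparametric tolerance regions. *Annals of Mathematical Statistics*, *24*, 44–55.

Fraser, D. A. S., & Guttman, I. (1956). Tolerance regions. *Annals of Mathematical Statistics*, *27*, 162–179.

Gärtner, B., & Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, *25*, 569–590.

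Gossner, O., Hernández, P., & Neyman, A. (2006). Optimal use of communication resources. *Econometrica*, *74*, 1603–1636.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, *17*, 34–43.

Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, *29*. arXiv:2105.14045.

Kemperman, J. H. B. (1956). Generalized tolerance limits. *Annals of Mathematical Statistics*, *27*, 180–186.

Lee, Y., Barber, R. F., & Willett, R. (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.

Moran, S., Snir, M., & Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, *32*, 938–949.

Robbins, H. (1944). On distribution-free tolerance limits in random sampling. *Annals of Mathematical Statistics*, *15*, 214–216.

Tibshirani, R. J., Barber, R. F., & Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.

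Tukey, J. W. (1947). Nonparametric estimation II. Statistically equivalent blocks and tolerance regions—the continuous case. *Annals of Mathematical Statistics*, *18*, 529–539.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. arXiv:1209.2673.

Vovk, V., Gammerman, A., & Shafer, G. (2005). *Algorithmic learning in a random world*. New York: Springer.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, *12*, 91–96.
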